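\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dff}{\triangleq}
\allowdisplaybreaks

\title{A Short Proof of the Kazemi--Tajer Achievable Region\\
for the Two-user Fading Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layered transmission over a two-user slowly fading Gaussian multiple access
channel is considered, where only the receiver knows the fading state and
corresponding layers of the two users have equal rates and powers. For two
fading levels, Kazemi and Tajer obtained an achievable region by listing 36
decoding constraints and reducing them to seven. This paper gives a short,
self-contained proof of their theorem. Its main step is that a receiver with
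equal gains can be analyzed as if there were a single user, since each of its
constraints follows by averaging two constraints that are symmetric in the
users. This removes the enumeration and shows that two of the seven
inequalities are redundant. An exchange argument proves the region that they
stated for any finite number of fading levels, after one misprinted constant is
corrected. Their two-level outer bound on symmetric rates is also derived from
the converse for the degraded Gaussian broadcast channel.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A transmitter that does not know the state of a slowly fading channel cannot
match its rate to that state. It can, however, superimpose several independent
streams, so that more of them are recovered when the channel is better. This
broadcast approach originates in Cover's treatment of compound
channels~\cite{Cover} and was developed for fading channels by
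Shamai~\cite{Shamai97}. It was applied to the multiple access channel (MAC)
in~\cite{Shamai00} and~\cite{Minero}, where the streams of a user are matched
to that user's own gain. The MAC in which each transmitter knows its own gain
is studied in~\cite{Zohdy}, and the subject is surveyed in~\cite{Survey}.

The work closest to ours is that of Kazemi and Tajer~\cite{KT}, who give each
of two users one stream for every \emph{pair} of gains. Their main result
\cite[Theorem~1]{KT} is a region of symmetric rates that are achievable when
each gain takes two values. Its proof, the only one known to us, writes out
the MAC constraints of every decoding stage in every state. There are 36 of
these, of which 15 come from one stage with four streams. Symmetry is imposed
afterwards, and the constraints are compared group by group. The same paper
gives an outer bound, and states without proof an achievable region for any
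finite number of fading levels.

In this paper, we keep the coding scheme of~\cite{KT} and use its symmetry
before any constraint is listed. An error event is a pair $(S,T)$, consisting
of the layers decoded wrongly for user~1 and for user~2. When the gains are
equal, the constraint for $(S,T)$ follows by averaging those for $(S,S)$ and
$(T,T)$. The two users can therefore be merged into one user of twice the rate
and power. The four-stream stage becomes a two-stream stage, and the constants
of the theorem are read off directly. Two of its seven inequalities are never
used, and so they are redundant. When the gains differ, the constraint for
$(S,T)$ still follows from the one for $(S\cup T,S\cap T)$, with the union
assigned to the weaker user. This proves the multi-state region of~\cite{KT},
with one constant corrected as explained in Remark~\ref{rem:misprint}.

The tools are classical. Concavity and ordering are familiar ways to prune MAC
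constraints when computing symmetric capacity (see, e.g.,~\cite{Shum}), and the
case $T=\emptyset$ of our averaging inequality is among the comparisons made
in~\cite{KT}. Passing to unions and intersections is the usual uncrossing step
of submodular optimization. The coding lemma uses threshold decoding as
in~\cite{Han} and the genie argument for successive decoding as
in~\cite{Rimoldi}. The outer bound uses the argument of
Bergmans~\cite{Bergmans}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:two} contains the
main theorem and the outer bound, Section~\ref{sec:finite} treats finitely many
fading levels, and Section~\ref{sec:conclusions} summarizes. The complete proof
of the main theorem consists of Lemmas~\ref{lem:coding} and~\ref{lem:merge} and
Appendix~\ref{app:main}. No result of~\cite{KT} is used.

\section{Channel Model}
\label{sec:model}

Two independent users transmit over a real Gaussian MAC. Their power gains
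belong to $\{\alpha_1,\dots,\alpha_\ell\}$, where
$0<\alpha_1<\dots<\alpha_\ell$. The gains are constant over a block of length
$n$ and are known only at the receiver. We represent each pair of gains by a
separate receiver
\begin{equation}
Y_{jk}=\sqrt{\alpha_j}\,X_1+\sqrt{\alpha_k}\,X_2+N_{jk},
\qquad j,k\in\{1,\dots,\ell\},
\end{equation}
where the noise is white and standard Gaussian, and $\|X_i\|^2\le nP$.

User $i$ has $\ell^2$ independent uniform messages $W^i_{uv}$, called
\emph{streams}. The index $uv$ is the \emph{layer} of the stream. The stream
$W^i_{uv}$ must be recovered whenever the gain of user $i$ is at least
$\alpha_v$ and that of the other user is at least $\alpha_u$. Thus $Y_{jk}$
must decode
\begin{equation}\label{eq:demand}
\{W^1_{uv}: v\le j,\ u\le k\}\ \cup\ \{W^2_{uv}: v\le k,\ u\le j\}.
\end{equation}
As in the theorems of~\cite{KT}, the rates are symmetric: both streams of layer
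$uv$ have rate $R_{uv}\ge0$. A rate vector is \emph{achievable} if it is in the
closure of the set of rate vectors for which there are codes whose average
error probability tends to zero at all receivers.

A \emph{power allocation} is a family $\beta_{uv}\ge0$ with
$\sum_{u,v}\beta_{uv}=1$, where $\beta_{uv}$ is the fraction of its power that
each user gives to layer $uv$. A set argument denotes a sum, as in $R(S)$ and
$\beta(S)$. Logarithms are to base 2, and
\[
C(x,y)\dff\frac12\log\Big(1+\frac{x}{y+1/P}\Big),\qquad x,y\ge0 .
\]
The function $C$ is increasing and concave in $x$. Dividing the numerator and
the denominator by $a$ shows that
\begin{equation}\label{eq:mono}
C(ax,\,aB+y)\ \text{ is nondecreasing in $a>0$ and nonincreasing in
$B,y\ge0$.}
\end{equation}

\section{Two-state Channels ($\ell=2$)}
\label{sec:two}

We first recall the condition for successive decoding and then simplify it for
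equal gains. Both lemmas hold for every $\ell$.

\subsection{Background: Decoding in Stages}

Fix a power allocation. Each receiver divides the streams
in~\eqref{eq:demand} into an ordered list of \emph{stages}. It decodes the
streams of a stage jointly, subtracts them, and moves to the next stage. The
\emph{received power} $x_w$ of a stream $w$ is its power fraction times the
gain of its user. The \emph{interference} $y$ of a stage $G$ is the total
received power of the streams that belong neither to $G$ nor to an earlier
stage. We call $G$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
R(A)\le C\big(x(A),y\big)\qquad\text{for all }A\subseteq G .
\end{equation}

\begin{lemma}[Random Coding]\label{lem:coding}
If every stage of every receiver is feasible, then the rates are achievable.
\end{lemma}
\begin{proof}
This is the standard Gaussian MAC coding argument, which is taken as known
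in~\cite{KT}. It is included in Appendix~\ref{app:coding} for completeness.
\end{proof}

For $\ell=2$ we use the stages of~\cite{KT}, shown in Table~\ref{table:stages}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Decoding stages for two fading levels}
\label{table:stages}
\medskip
\begin{tabular}{|c||c|c|c|}
\hline
receiver & stage 1 & stage 2 & stage 3\\
\hline\hline
$Y_{11}$ & $W^1_{11},W^2_{11}$ & & \\ \hline
$Y_{21}$ & $W^1_{11},W^2_{11}$ & $W^1_{12},W^2_{21}$ & \\ \hline
$Y_{12}$ & $W^1_{11},W^2_{11}$ & $W^1_{21},W^2_{12}$ & \\ \hline
$Y_{22}$ & $W^1_{11},W^2_{11}$ & $W^1_{12},W^1_{21},W^2_{12},W^2_{21}$
 & $W^1_{22},W^2_{22}$\\ \hline
\end{tabular}
\end{table}

\subsection{Merging the Two Users}

Suppose that a stage consists of both users' streams in a set $L$ of layers.
At a receiver with gains $(a,b)$, condition~\eqref{eq:feasible} reads
\begin{equation}\label{eq:pair}
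R(S)+R(T)\le C\big(a\beta(S)+b\beta(T),\,y\big)
\qquad\text{for all }S,T\subseteq L .
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
If $a=b$, then \eqref{eq:pair} is equivalent to
\begin{equation}\label{eq:merged}
R(S)\le\tfrac12\,C\big(2a\beta(S),\,y\big)\qquad\text{for all }S\subseteq L .
\end{equation}
\end{lemma}
\begin{proof}
Taking $T=S$ in \eqref{eq:pair} gives \eqref{eq:merged}. Conversely,
\eqref{eq:merged} and concavity give
\[
R(S)+R(T)\le\tfrac12C\big(2a\beta(S),y\big)+\tfrac12C\big(2a\beta(T),y\big)
\le C\big(a\beta(S)+a\beta(T),y\big).\qedhere
\]
\end{proof}

\subsection{Achievable Rate Region}

The following is \cite[Theorem~1]{KT}, together with the redundancy of two of
its inequalities.

\begin{theorem}[Achievable Region]\label{thm:main}
Let $\ell=2$. For every power allocation, all nonnegative symmetric rates
satisfying
\begin{gather}
R_{11}\le r_{11},\quad R_{12}\le r_{12},\quad R_{21}\le r_{21},\quad
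R_{12}+R_{21}\le r_1,\quad R_{22}\le r_{22},\label{eq:five}\\
2R_{12}+R_{21}\le r'_{12},\qquad R_{12}+2R_{21}\le r'_{21}\label{eq:two}
\end{gather}
are achievable, where the constants are listed in
Appendix~\ref{app:constants}. Moreover, \eqref{eq:five} holds if and only if
all stages in Table~\ref{table:stages} are feasible, and \eqref{eq:five}
implies \eqref{eq:two}.
\end{theorem}
\begin{proof}
After Lemma~\ref{lem:merge} is applied at $Y_{22}$, no stage involves more than
two rates, and the stage conditions are those in~\eqref{eq:five}.
Appendix~\ref{app:main} gives the identification.
\end{proof}

\begin{remark}
The theorem describes the feasible rates of this scheme exactly, but their
union over power allocations is not the capacity region in general. Let each
user transmit alone for half of the block, with two layers of power $P$ each.
This achieves $R_{11}=\frac12C(\alpha_1,\alpha_1)$ and
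$R_{22}=\frac12C(\alpha_2,0)$. In~\eqref{eq:five}, this value of $R_{22}$ forces
$\beta_{22}\ge\frac12$, and then
$r_{11}\le C(\frac{\alpha_1}2,\frac{\alpha_1+\alpha_2}2)$, which tends to zero
as $\alpha_2\to\infty$.
\end{remark}

\subsection{Outer Bound}

Treating $X_1+X_2$ as the signal of a single user also gives the outer bound of
\cite[Theorem~2]{KT}. The encoders need not have a superposition structure.

\begin{theorem}[Outer Bound]\label{thm:outer}
Let $\ell=2$. For every achievable vector of symmetric rates there is a power
allocation such that, with the constants of Appendix~\ref{app:constants},
\begin{equation}\label{eq:outer}
R_{11}\le e_{11},\qquad R_{12}\le e_{12},\qquad R_{21}\le e_{21},\qquad
R_{22}\le r_{22}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:outer}.
\end{proof}

\section{Multi-state Channels ($\ell\ge2$)}
\label{sec:finite}

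\subsection{Decoding Order}

Order the pairs $(u,v)$ with $u\le v$ first by $v$ and then by $u$:
\[
(1,1),\ (1,2),\ (2,2),\ (1,3),\ (2,3),\ (3,3),\ \dots
\]
At each receiver, stage $(u,v)$ consists of the streams in~\eqref{eq:demand}
whose layer is $uv$ or $vu$. For $\ell=2$ this is Table~\ref{table:stages}. For
$\ell>2$, four-stream stages also occur at unequal gains. There the next lemma
takes the place of Lemma~\ref{lem:merge}.

\begin{lemma}[Exchange]\label{lem:exchange}
If $a\le b$, then it suffices to check \eqref{eq:pair} for $T\subseteq S$.
\end{lemma}
\begin{proof}
Replacing $(S,T)$ by $(S\cup T,S\cap T)$ preserves the left side and lowers the
first argument of $C$ by $(b-a)\beta(T\setminus S)\ge0$.
\end{proof}

\subsection{Achievable Rate Region}

\begin{theorem}[Achievable Region]\label{thm:finite}
Let $\ell\ge2$, fix a power allocation, and let $b_1,\dots,b_{12}$ be the
constants of Appendix~\ref{app:b}, which depend on $(u,v)$. For nonnegative
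symmetric rates, all stages are feasible if and only if, for all $u<v$,
\begin{gather}
R_{uv}\le\min\{b_1,b_2,b_3/2\},\qquad R_{vu}\le\min\{b_4,b_5/2\},\\
R_{uv}+R_{vu}\le\min\{b_6,b_7,b_8/2\},\\
2R_{uv}+R_{vu}\le b_9,\qquad R_{uv}+2R_{vu}\le b_{10},
\end{gather}
and, for all $u=v$,
\begin{equation}
R_{vv}\le\min\{b_{11},b_{12}/2\}.
\end{equation}
In particular, all such rates are achievable.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:finite}.
\end{proof}

\begin{remark}\label{rem:misprint}
This is \cite[Theorem~3]{KT}, except for the definition of $b_6$. In
\cite[Appendix~E]{KT}, the two gains in $b_6$ are interchanged, and the index
of the larger one starts at $v+1$ instead of $v$, so that the minimum is over
an empty set when $v=\ell$. We regard this as a misprint, because the value of
$b_6$ used for $\ell=2$ in \cite[Appendix~F]{KT} agrees with ours. We make no
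claim about the formula as printed.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the two-state achievable region of Kazemi and Tajer by merging
the users at equal gains, and have found that five of its seven inequalities
suffice. Merging the users also yields their two-state outer bound. An exchange
of error sets proves their multi-state region with one constant corrected. All
of these results concern two users with symmetric rates.

\appendix

\section{Constants of Theorem~\ref{thm:main}}
\label{app:constants}

Let $\bar\beta_{11}\dff1-\beta_{11}$. The interference in stage~2 is
\[
y_e\dff2\alpha_2\beta_{22}\ \text{ at }Y_{22},\qquad
y_m\dff\alpha_1(\beta_{12}+\beta_{22})+\alpha_2(\beta_{21}+\beta_{22})
\ \text{ at }Y_{12}\text{ and }Y_{21}.
\]
The constants of~\cite{KT} are $r_s\dff\min\{e_s,m_s\}$ for
$s\in\{11,12,21,1\}$, where the letters refer to equal and mixed gains:
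\begin{align*}
e_{11}&\dff\tfrac12C(2\alpha_1\beta_{11},\,2\alpha_1\bar\beta_{11}),&
m_{11}&\dff C\big(\alpha_1\beta_{11},\,(\alpha_1+\alpha_2)\bar\beta_{11}\big),\\
e_{12}&\dff\tfrac12C(2\alpha_2\beta_{12},\,y_e),&
m_{12}&\dff C(\alpha_2\beta_{12},\,y_m),\\
e_{21}&\dff\tfrac12C(2\alpha_2\beta_{21},\,y_e),&
m_{21}&\dff C(\alpha_1\beta_{21},\,y_m),\\
e_{1}&\dff\tfrac12C\big(2\alpha_2(\beta_{12}+\beta_{21}),\,y_e\big),&
m_{1}&\dff C(\alpha_2\beta_{12}+\alpha_1\beta_{21},\,y_m),
\end{align*}
together with $r_{22}\dff\frac12C(2\alpha_2\beta_{22},0)$ and
\[
r'_{12}\dff C\big(\alpha_2(2\beta_{12}+\beta_{21}),\,y_e\big),\qquad
r'_{21}\dff C\big(\alpha_2(\beta_{12}+2\beta_{21}),\,y_e\big).
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent\underline{\textbf{First stage:}}
At gains $(a,b)$ the conditions are
\[
R_{11}\le C\big(a\beta_{11},\,a\bar\beta_{11}+b\bar\beta_{11}\big),\qquad
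2R_{11}\le C\big((a+b)\beta_{11},\,(a+b)\bar\beta_{11}\big),
\]
and the first of these with $a$ and $b$ interchanged. By~\eqref{eq:mono}, the
first is tightest at $(\alpha_1,\alpha_2)$ and the second at
$(\alpha_1,\alpha_1)$. This gives the bounds $m_{11}$ and $e_{11}$ on $R_{11}$.

\medskip
\noindent\underline{\textbf{Later stages, equal gains:}}
Apply Lemma~\ref{lem:merge} at $Y_{22}$. For $L=\{12,21\}$ it gives the bounds
$e_{12},e_{21},e_1$ on $R_{12},R_{21},R_{12}+R_{21}$. For $L=\{22\}$ it gives
$R_{22}\le r_{22}$.

\medskip
\noindent\underline{\textbf{Later stages, mixed gains:}}
At $Y_{12}$ and $Y_{21}$, stage~2 has two streams, with rates $R_{12},R_{21}$
and received powers $\alpha_2\beta_{12},\alpha_1\beta_{21}$. Here
\eqref{eq:feasible} consists of the bounds $m_{12},m_{21},m_1$ on
$R_{12},R_{21},R_{12}+R_{21}$.

\medskip
Hence \eqref{eq:five} is equivalent to the feasibility of all stages, and
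Lemma~\ref{lem:coding} gives achievability. Feasibility also
implies~\eqref{eq:two}, which is \eqref{eq:pair} for stage~2 of $Y_{22}$ with
$S=\{12,21\}$ and $T$ a singleton. \qed

\section{Proof of Lemma~\ref{lem:coding}}
\label{app:coding}

Since the achievable set is closed, we may scale the rates down slightly, so
that \eqref{eq:feasible} is strict whenever $R(A)>0$. It remains strict when
$P$ is replaced by some $P'<P$. For each stream in layer $uv$, draw
$\lfloor2^{nR_{uv}}\rfloor$ codewords with $\mathcal N(0,\beta_{uv}P')$
entries, all independently. Each user sends the sum of its selected codewords,
or zero if that sum has energy above $nP$. The latter event has vanishing
probability, so we may analyze the errors as if the sums were always sent.

The first error of a receiver occurs at a stage for which all earlier streams
were subtracted correctly. It therefore suffices to analyze a stage $G$ whose
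input $Z$ is the output minus the true earlier codewords. This is the sum of
the received codewords of $G$ and independent Gaussian noise of variance
$\sigma=1+yP'$. For a candidate tuple of messages, let $V_A$ be the sum of its
received codewords in $A\subseteq G$, and set
\[
\Lambda_A\dff
\frac{\phi_\sigma(Z-V_G)}{\phi_{\sigma+x(A)P'}(Z-V_{G\setminus A})},
\]
where $\phi_s$ is the density of $\mathcal N(0,sI_n)$. The decoder looks for a
unique candidate with $\Lambda_A>n2^{nR(A)}$ for all $A$ such that $R(A)>0$.

For the true candidate, the law of large numbers gives
$\frac1n\log\Lambda_A\to\frac12\log(1+x(A)P'/\sigma)>R(A)$, so it passes with
probability tending to one. If a candidate is wrong exactly on
$A\neq\emptyset$, then $R(A)>0$, and $V_A$ is independent of
$(Z,V_{G\setminus A})$. Averaging the numerator over $V_A$ gives the
denominator, so $\mathbb E\Lambda_A=1$. By Markov's inequality, this candidate
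passes with probability at most $2^{-nR(A)}/n$. There are at most $2^{nR(A)}$
such candidates for each $A$, so some wrong candidate passes with probability
at most $2^{|G|}/n$.

The error probability, summed over all stages and receivers and averaged over
codebooks, thus tends to zero. Hence one sequence of codebooks serves all
receivers. \qed

\section{Proof of Theorem~\ref{thm:outer}}
\label{app:outer}

We use the conditional entropy power inequality \cite[Chapter~2]{EGK}: if
$Z\in\mathbb R^n$ has finite variance and a density given a finite-valued $M$,
and $N\sim\mathcal N(0,sI_n)$ is independent of $(Z,M)$, then
$2^{2h(Z+N|M)/n}\ge2^{2h(Z|M)/n}+2\pi es$.

Let $M=(W^1_{11},W^2_{11})$, and let $M'$ be the remaining messages. Put
$Z_j=Y_{jj}/\sqrt{\alpha_j}$ and
$g_j(t)=\frac n2\log\big(2\pi e(2Pt+1/\alpha_j)\big)$. The inputs are
independent, so $X_1+X_2$ has total variance at most $2nP$, and
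$h(Z_j)\le g_j(1)$. Since $h(Z_2|M,M')=g_2(0)$, we have $h(Z_2|M)=g_2(t)$ for
some $t\in[0,1]$. The entropy power inequality with $s=1/\alpha_1-1/\alpha_2$
gives $h(Z_1|M)\ge g_1(t)$. Thus
\[
I(M;Z_1)\le g_1(1)-g_1(t),\qquad I(M';Z_2|M)=g_2(t)-g_2(0).
\]
By Fano's inequality and the compactness of $[0,1]$, every achievable rate
vector satisfies, for some $t\in[0,1]$,
\begin{equation}\label{eq:bergmans}
2R_{11}\le C\big(2\alpha_1(1-t),\,2\alpha_1t\big),\qquad
2(R_{12}+R_{21}+R_{22})\le C(2\alpha_2t,\,0).
\end{equation}
Choose $\beta_{22}\ge0$, and then $\beta_{12},\beta_{21}\ge0$, to give equality
in the last three bounds of~\eqref{eq:outer}. Let $\tau$ be their sum. Since
$C(x+y,0)=C(y,0)+C(x,y)$ and $C$ is subadditive in its first argument,
\[
C(2\alpha_2\tau,0)\le2(R_{22}+R_{12}+R_{21})\le C(2\alpha_2t,0).
\]
So $\tau\le t$, and $\beta_{11}=1-\tau$ completes a power allocation. The first
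bound in~\eqref{eq:bergmans} is decreasing in $t$, which gives
$R_{11}\le e_{11}$. \qed

\section{Constants of Theorem~\ref{thm:finite}}
\label{app:b}

Fix $u\le v$. Let $B$ be the total power fraction of the layers that come after
stage $(u,v)$ in the order of Section~\ref{sec:finite}. For $u\le j<v$, let
\[
B_1(j)\dff1-\sum_{s<v,\ t\le j}\beta_{st}-\sum_{t\le u}\beta_{vt},\qquad
B_2(j)\dff1-\sum_{s<v,\ t\le j}\beta_{ts}-\sum_{t\le u}\beta_{tv}.
\]
Both are nonincreasing in $j$. Both are at least $B$, because the layers
subtracted are distinct and none comes after stage $(u,v)$. With all indices at
most $\ell$, define
\[
y_{jk}\dff
\begin{cases}
\alpha_jB_1(j)+\alpha_kB_2(j), & u\le j<v\le k,\\
(\alpha_j+\alpha_k)B, & v\le j\le k .
\end{cases}
\]
For $u<v$, put $\gamma\dff\beta_{uv}+\beta_{vu}$ and
\begin{align*}
b_1&\dff\min_{u\le j<v}C(\alpha_v\beta_{uv},\,y_{jv}),&
b_2&\dff C(\alpha_v\beta_{uv},\,y_{v\ell}),\\
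b_3&\dff C(2\alpha_v\beta_{uv},\,y_{vv}),&
b_4&\dff C(\alpha_u\beta_{vu},\,y_{u\ell}),\\
b_5&\dff C(2\alpha_v\beta_{vu},\,y_{vv}),&
b_6&\dff\min_{u\le j<v\le k}C(\alpha_j\beta_{vu}+\alpha_k\beta_{uv},\,y_{jk}),\\
b_7&\dff C(\alpha_v\gamma,\,y_{v\ell}),&
b_8&\dff C(2\alpha_v\gamma,\,y_{vv}),\\
b_9&\dff\min_{v\le j\le k}C(\alpha_j\gamma+\alpha_k\beta_{uv},\,y_{jk}),&
b_{10}&\dff\min_{v\le j\le k}C(\alpha_j\gamma+\alpha_k\beta_{vu},\,y_{jk}).
\end{align*}
For $u=v$, put $b_{11}\dff C(\alpha_v\beta_{vv},y_{v\ell})$ and
$b_{12}\dff C(2\alpha_v\beta_{vv},y_{vv})$.

In the notation of \cite[Appendix~E]{KT}, our $B$ is $B_3$ when $u<v$ and $B_8$
when $u=v$. The other quantities there are $B_4=B_2(u)$, $B_5=B_1(u)$,
$B_6=B_1$, and $B_7=B_2$.

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

Each listed bound is an instance of~\eqref{eq:feasible} for stage $(u,v)$, at
the receiver indicated by the subscript of $y$, as the descriptions below show.
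This gives necessity. For sufficiency, symmetry lets us consider only $Y_{jk}$
with $j\le k$. By~\eqref{eq:demand}, stage $(u,v)$ is empty except in the
following two cases.

\medskip
\noindent\underline{\textbf{Receivers with $u\le j<v\le k$:}}
The stage is $\{W^1_{vu},W^2_{uv}\}$. By its end, the decoded layers of user~1
are those $st$ with $s<v$ and $t\le j$, and those $vt$ with $t\le u$. The
decoded layers of user~2 are their transposes. The interference is therefore
$y_{jk}$, and the conditions are
\begin{gather*}
R_{uv}\le C(\alpha_k\beta_{uv},y_{jk}),\qquad
R_{vu}\le C(\alpha_j\beta_{vu},y_{jk}),\\
R_{uv}+R_{vu}\le C(\alpha_j\beta_{vu}+\alpha_k\beta_{uv},y_{jk}).
\end{gather*}
By~\eqref{eq:mono} and the monotonicity of $B_1$ and $B_2$, the first is
tightest at $k=v$ and the second at $(j,k)=(u,\ell)$. The three conditions thus
follow from the bounds $b_1$, $b_4$, and $b_6$.

\medskip
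\noindent\underline{\textbf{Receivers with $v\le j\le k$:}}
The stage contains both users' streams in $L=\{uv,vu\}$, and all earlier layers
have been removed, so the interference is $y_{jk}$. By
Lemma~\ref{lem:exchange}, we need \eqref{eq:pair} only for
$T\subseteq S\subseteq L$. Since $|L|\le2$, there are three possibilities.
\begin{itemize}
\item If $T=S$, then by~\eqref{eq:mono} the condition is tightest at
$(j,k)=(v,v)$. There it is given by $b_3$, $b_5$, $b_8$, or $b_{12}$.
\item If $T=\emptyset$, then by~\eqref{eq:mono} the condition is tightest at
$(j,k)=(v,\ell)$. There it is given by $b_2$, $b_7$, or $b_{11}$, unless $u<v$
and $S=\{vu\}$. In that case, $B_1(u),B_2(u)\ge B$ and~\eqref{eq:mono} give
$R_{vu}\le b_4\le C(\alpha_v\beta_{vu},y_{v\ell})$.
\item Otherwise $|S|=2$ and $|T|=1$, and the condition follows from $b_9$ or
$b_{10}$.
\end{itemize}
All stages are feasible, and Lemma~\ref{lem:coding} gives achievability. \qed

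\end{document}
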